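# THE SHARP DIMENSION-FREE PRICE OF FIXING A BINARY SPACE PARTITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric wavelet approximation draws all its approximants from one binary space partition (BSP) adapted to the target function. We compare this with choosing a new partition for each number of terms $n$. If a bounded function on $[0,1]^d$ is approximated in $L_p$, $0<p<\infty$, at the rate $n^{-\gamma}$ from volume-balanced BSPs that depend on $n$, then a single such BSP gives the rate $n^{-\gamma/4+o(1)}$, whatever the dimension. Our main result is that $4$ is the best constant valid in all dimensions. More generally, if $k$ partitions are fixed and the best of them is used for each $n$, the best constant is $(k+1)^{1+1/k}/k$. It is approached within $\varepsilon$ by characteristic functions in dimension $O_k(\varepsilon^{-2})$. We deduce the optimal universal constant in an embedding of the bounded members of the interpolation spaces of Dekel and Leviatan into their geometric B-spaces.

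**Key words.** binary space partitions, geometric wavelets, nested partitions, nonlinear approximation, lower bounds

**AMS subject classifications.** 41A15, 41A25, 41A46, 41A63

## 1. Introduction.

A binary space partition (BSP) of $[0,1]^d$ is a tree of convex polytopes, obtained by cutting the cube with a hyperplane and treating each part in the same way. Dekel and Leviatan [5] based a theory of nonlinear approximation on such trees. For a function $f$ they choose one BSP $\mathcal P$ whose cuts are balanced in volume. They then approximate $f$ by sums of $n$ polynomial pieces, the geometric wavelets, supported on cells of $\mathcal P$.

The tree depends on $f$ but not on $n$. This makes the method progressive, and it makes available the Jackson and Bernstein estimates that Karaivanov and Petrushev [7] developed for nested triangulations. Without nestedness the theory is much harder. See [6] for the bivariate spaces that arise, and [9] for inverse estimates when the cells have bounded eccentricity.

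We ask how much is lost by fixing the tree, even if it is chosen in the best possible way. Sometimes nestedness costs nothing. For strictly convex $C^2$ functions of two variables, nested bisections satisfy the same asymptotic estimate as optimal triangulations [11]. In general, however, $n$ hyperplanes may create about $n^d$ cells, and one might expect a loss that grows with $d$.

It does not. Put
$$
\kappa_k:=\frac{(k+1)^{1+1/k}}{k},\qquad \kappa_1=4,\quad \kappa_2=2.598\ldots,\quad \kappa_3=2.116\ldots, \tag{1.1}
$$
so that $1<\kappa_k\le4$. Suppose that a bounded function has the rate $n^{-\gamma}$ when the balanced tree may change with $n$. We show that there are $k$ fixed balanced trees such that, for each $n$, one of them gives an error of at most $n^{-\gamma/\kappa_k+o(1)}$ (Theorem 2.1).

Our main result, Theorem 3.1, is a matching example. In dimension $d\ge C_k\varepsilon^{-2}$ there is a characteristic function that has the rate $n^{-\gamma}$ with axis-parallel cuts and piecewise constants, while no $k$ fixed trees reach the exponent $\gamma/(\kappa_k-\varepsilon)$. The fixed trees may use oblique cuts and polynomials of any fixed degree. Thus no rule for selecting the partition in [5] can guarantee more than a quarter of the optimal exponent in all dimensions. To our knowledge, no dimension-free comparison of the two rates has been published.

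The numbers (1.1) are known in scheduling theory. They are the optimal ratios for running contract algorithms on one processor [12] and on $k$ processors [2, 10], and our upper bound uses the geometric schedule of those papers. The same doubling problem underlies nested solutions of the median problem [4]. Sharp prices of nestedness for hierarchical clustering are found in [1]. In these works the constant multiplies a cost, whereas here it divides an exponent.

In scheduling, the work spent on one contract is useless for the next by definition. A BSP is designed with complete knowledge of $f$, and its early cuts may prepare the later ones. Our main task is to construct a function for which no preparation helps. The final numerical step of that argument adapts a potential function of Kupavskii and Welzl [8].

Section 2 contains the definitions and the upper bound. The example is constructed and analyzed in section 3. In section 4 we apply both results to geometric B-spaces and to partitions without a balance condition.

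## 2. Nested BSP partitions and the refinement algorithm.

Fix $0<p<\infty$, $r\in\mathbb N$, and $3/4<\rho<1$. Let $\Pi_{r-1}$ be the polynomials of total degree less than $r$. All piecewise polynomials below have pieces in $\Pi_{r-1}$. We write $|\cdot|$ for Lebesgue measure and disregard null sets.

A BSP is *balanced* if $|\Omega'|\le\rho|\Omega|$ whenever $\Omega'$ is a child of $\Omega$. As in [5], $\mathrm{BSP}(\rho)$ is the class of balanced BSPs of $[0,1]^d$ in which every cell is cut. Any finite balanced BSP extends to a member of this class by repeated bisection.

Let $\Sigma_n(\mathcal P)$ consist of the sums $\sum_{j=1}^n\mathbf 1_{\Omega_j}Q_j$ with $\Omega_j\in\mathcal P$ and $Q_j\in\Pi_{r-1}$. It contains all $n$-term geometric wavelet sums over $\mathcal P$. Set
$$
\sigma_n(f,\mathcal P):=\inf_{S\in\Sigma_n(\mathcal P)}\|f-S\|_p,\qquad
\sigma_n(f):=\inf_{\mathcal P\in\mathrm{BSP}(\rho)}\sigma_n(f,\mathcal P).
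$$

**THEOREM 2.1.** *Let $d,k\ge1$ and $\gamma>0$. If $f\in L_\infty([0,1]^d)$ and $\sigma_n(f)=O(n^{-\gamma})$, then there are $\mathcal P_1,\dots,\mathcal P_k\in\mathrm{BSP}(\rho)$ such that*
$$
\min_{1\le i\le k}\sigma_n(f,\mathcal P_i)\le Cn^{-\gamma/\kappa_k}e^{C(\log\log n)^2},\qquad n\ge3, \tag{2.1}
$$
*with $C$ independent of $n$.*

The proof superposes a sparse sequence of good partitions. We first pass from $n$-term sums to finite trees.

**LEMMA 2.2.** *Let $\mathcal P\in\mathrm{BSP}(\rho)$, $S\in\Sigma_n(\mathcal P)$, and $D\in\mathbb N$. There are a finite subtree of $\mathcal P$, with the same root, depth at most $D$, and at most $nD$ cuts, and a piecewise polynomial $S'$ on its leaves, such that $|\{S\ne S'\}|\le n\rho^D$.*

*Proof.* Delete the terms whose cells have depth greater than $D$. Each such cell has measure at most $\rho^D$. Keep the cuts of all proper ancestors of the remaining cells. ∎

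A balanced cut of a cell need not be balanced on a subset of that cell, so superposition destroys balance. The next lemma restores it.

**LEMMA 2.3.** *Let $\mathcal T$ be a BSP of the cube with at most $n$ leaves and depth at most $D$, where $D\ge1$. Let $\mathcal T_0$ be a balanced BSP of the cube with $M$ leaves, and let $0<\delta\le1/2$. Then $\mathcal T_0$ extends to a balanced BSP with at most*
$$
CMn\,(D\log(1/\delta))^d
$$
*leaves, in which the leaves not contained in a leaf of $\mathcal T$ have total measure at most $Cn\delta$. Here $C=C(d,\rho)$. Each new cut is parallel to a cut of $\mathcal T$.*

*Proof.* Put $\zeta:=(2\rho-1)/(4d)$ and
$$
G:=\{\pm\delta((1+\zeta)^j-1):0\le j\le J\},
$$
where $J$ is the least integer for which $\max G\ge\sqrt d$. Then $\#G\le C\log(1/\delta)$. For an internal node $\Omega$ of $\mathcal T$, let $\ell_\Omega$ be the signed distance to its cutting hyperplane. Attach to $\Omega$ the hyperplanes $\{\ell_\Omega=g\}$, $g\in G$.

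Suppose that $K$ is a convex body in the cube and that the interval $\ell_\Omega(K)$ contains $0$ and has length $w>\delta$. We claim that an attached hyperplane gives a balanced cut of $K$. Let $\{\ell_\Omega=\mu\}$ bisect $K$. There is $g\in G$ between $0$ and $\mu$ with
$$
|\mu-g|\le\zeta(|g|+\delta)\le2\zeta w .
$$
Every section of $K$ by a level set of $\ell_\Omega$ has $(d-1)$-dimensional volume at most $d|K|/w$, because $K$ contains two cones over it whose heights add up to $w$. Hence the part of $K$ between the levels $g$ and $\mu$ has measure at most $(\rho-1/2)|K|$. This proves the claim.

Label every leaf of $\mathcal T_0$ with the root of $\mathcal T$. Treat a cell $K$ with label $\Omega\supset K$ by the first applicable rule:

- If $\Omega$ is a leaf of $\mathcal T$, stop.
- If $K$ lies in a child of $\Omega$, make that child its label.
- If $\ell_\Omega(K)$ has length at most $\delta$, stop.
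- Otherwise make the cut provided by the claim, and give both parts the label $\Omega$.

No hyperplane is used twice along a branch, so the process ends. Cells stopped by the third rule lie in the slabs $\{|\ell_\Omega|\le\delta\}$, whose total measure in the cube is at most $Cn\delta$.

Fix a leaf of $\mathcal T_0$ and a node $\Omega$ of $\mathcal T$. The final cells in this leaf with label $\Omega$ were cut out by hyperplanes attached to $\Omega$ and its ancestors. There are at most $D\,\#G$ such hyperplanes, and their arrangement has at most $(1+D\,\#G)^d$ cells. This bounds the number of those final cells. Summing over the $M$ leaves and the fewer than $2n$ nodes completes the proof. ∎

*Proof of Theorem 2.1.* We may assume that $\|f\|_\infty\le1$. For $n\ge2$ take an $n$-term sum $S$ with $\|f-S\|_p\le Cn^{-\gamma}$. Apply Lemma 2.2 with $D=O(\log n)$ so large that $n\rho^D\le n^{-\gamma p}$, and call the resulting tree $\mathcal T_n$.

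By the multivariate Remez inequality [3], there is $C_0=C_0(d,r)$ with the following property: if $Q\in\Pi_{r-1}$ and $\sup_\Omega|Q|>C_0$ on a convex body $\Omega$, then $|Q|>2$ on at least half of $\Omega$. Wherever $|S'|>2$, either $S'\ne S$ or $|f-S|>1$. Therefore the leaves on which $\sup|S'|>C_0$ have total measure $O(n^{-\gamma p})$. Replacing $S'$ by zero on them, we obtain a piecewise polynomial on $\mathcal T_n$ that is bounded by $C_0$ and has error $O(n^{-\gamma})$.

Now apply Lemma 2.3 with $\mathcal T=\mathcal T_n$ and $\delta=n^{-\gamma p-2}$, and use the value zero on the exceptional leaves. It follows that any finite balanced BSP can be extended so that its leaves carry an approximant with error $O(n^{-\gamma})$. The number of leaves is multiplied by at most $Cn(\log n)^{2d+1}$. Call this operation *refinement to order $n$*.

The algorithm is as follows.

1. Start with $k$ trivial trees, and put $\lambda:=(k+1)^{1/k}$.
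2. For $j=1,2,\dots$, refine the tree with index $i\equiv j\pmod k$ to order $\lceil2^{\lambda^j}\rceil$.
3. In the limiting trees, continue any remaining leaves by repeated bisection.

Since $\sum_{l\ge0}\lambda^{-kl}=1+1/k$, the tree treated at step $j$ then has at most
$$
M_j:=2^{(1+1/k)\lambda^j+Cj^2}
$$
leaves. For $M_j\le n<M_{j+1}$, the left-hand side of (2.1) is thus at most $C2^{-\gamma\lambda^j}$. As $(1+1/k)\lambda=\kappa_k$, we have $\kappa_k\lambda^j\ge\log_2n-C(j+1)^2$. Also $j\le C\log\log n$, and (2.1) follows. ∎

## 3. Sharpness of the dimension-free estimate.

The following theorem shows that, as $d\to\infty$, no construction improves on the exponent of the algorithm above.

**THEOREM 3.1.** *There is an absolute constant $C_*$ with the following property. Let $k\ge1$, $0<\varepsilon<1$, $d\ge C_*k^4\varepsilon^{-2}\log(8k)$, $0<p<\infty$, and $\gamma>0$. Then there is a measurable set $E\subset[0,1]^d$ such that $f=\mathbf 1_E$ satisfies the following for all $r$ and $\rho$.*

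(a) *We have $\sigma_n(f)=O(n^{-\gamma})$. This rate is attained by $\{0,1\}$-valued functions that are constant on the leaves of balanced axis-parallel BSPs with at most $n$ leaves.*

(b) *For all $\mathcal P_1,\dots,\mathcal P_k\in\mathrm{BSP}(\rho)$,*
$$
\limsup_{n\to\infty}\ n^{\gamma/(\kappa_k-\varepsilon)}\min_{1\le i\le k}\sigma_n(f,\mathcal P_i)=\infty .
$$

The idea is to let $f$ oscillate in one variable, except in thin corridors, where it oscillates faster in another. A tree that resolves the slow oscillation can cut along the corridors first, which multiplies its present size. Or it can let its cuts run through the corridors, which multiplies its size when they have to be resolved. We use corridors in many coordinates, so that the tree cannot afford to isolate them all, and we repeat the construction inside each corridor. A corridor that was not isolated inherits all the earlier cuts, including those made to isolate the others.

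**The construction.** Put
$$
\eta:=\frac{\varepsilon}{40k},\quad A:=5k,\quad a:=(1-2\eta)\kappa_k,\quad \kappa:=a-A\eta,\quad s:=p\gamma\,(1+(A+1)\eta).
$$
Then $0<\kappa<a<4$, and
$$
\frac{p\gamma\kappa}{s}\ge\kappa-4(A+1)\eta\ge\kappa_k-(25k+12)\eta>\kappa_k-\varepsilon. \tag{3.1}
$$
Let $m$ be the least integer greater than $10k^2\eta^{-2}\log(8k)$, and set
$$
t_u:=(1+\eta)^u,\qquad 0\le u\le m .
$$
We choose $C_*$ so that $d\ge2m+2$, and write points as $(x,y)$ with $x=(x_0,\dots,x_m)$ and $y=(y_0,\dots,y_m)$. Any spare coordinates are appended to $x$, and $f$ will not depend on them.

We define $f$ separately on each slab $2^{-\nu}<x_0<2^{1-\nu}$, $\nu\ge\nu_0$, and let it vanish elsewhere. Put $N:=2^{\nu/s}$, so that the slab has measure $N^{-s}$. In this section constants may depend on all the fixed parameters, but not on $\nu$ or $n$, and $o(\cdot)$ refers to $\nu\to\infty$.

For $0\le v<u\le m$ let
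$$
q_u:=\lceil N^{t_u-t_{u-1}}\rceil,\qquad \delta_{uv}:=N^{-s(t_u-t_v)} .
$$
We say that $u$ *points to* $v$ at $x$ if the fractional part of $q_ux_u$ lies in $(\delta_{uv},2\delta_{uv})$. Take $\nu_0$ so large that $N\ge2$ and that, for each $u$, these intervals are disjoint subsets of $(0,1)$. Then each index points to at most one other.

A *chain* is a sequence $c=(u_0,\dots,u_h)$ with $0=u_0<\dots<u_h\le m$. Its *end* is $e(c):=u_h$. It is *admissible* if
$$
t_{u_0}+\dots+t_{u_j}\le At_{u_j},\qquad 0\le j\le h .
$$
Let $R_c$ be the set of $x$ in the slab at which $u_j$ points to $u_{j-1}$ for $1\le j\le h$. Then
$$
|R_c|=N^{-st_{e(c)}}, \tag{3.2}
$$
and $R_c$ consists of $q_{u_1}\cdots q_{u_h}$ disjoint congruent boxes. These boxes have side $1$ in each direction $x_u$ with $u\notin c$. Since $t_u-t_{u-1}\le\eta t_u$, an admissible chain satisfies
$$
q_{u_1}\cdots q_{u_h}\le CN^{A\eta t_{e(c)}}. \tag{3.3}
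$$

An index $v$ is *covered* at $x$ if some $u>v$ points to an index not exceeding $v$. Let $R_c^*$ be the set of $x\in R_c$ at which $e(c)$ is not covered. This condition involves only the coordinates $x_u$ with $u>e(c)$, and $\delta_{uv}\to0$. Hence
$$
|R_c\setminus R_c^*|=o(|R_c|). \tag{3.4}
$$
The sets $R_c^*$ are pairwise disjoint. Indeed, let $x\in R_c\cap R_{c'}$. If $e(c)=e(c')$, then following the pointers gives $c=c'$. If $e(c)<e(c')$, then the first member of $c'$ exceeding $e(c)$ shows that $e(c)$ is covered.

Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,1/2)$ and to $0$ on $[1/2,1)$. Define
$$
f(x,y):=\chi\big(N^{t_{e(c)}}y_{e(c)}\big)\quad\text{if $x\in R_c^*$ and $c$ is admissible}, \tag{3.5}
$$
and let $f:=0$ on the rest of the slab.

*Proof of Theorem 3.1*(a). Fix a slab and $0\le U\le m$. Define $f_U$ in the same way as $f$, after erasing all pointers from indices greater than $U$. In particular $f_m=f$.

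If $f(x,y)\ne f_U(x,y)$, then $x\in R_c$ for a chain $c$ such that either $e(c)>U$, or $e(c)\le U$ and some $u>U$ points to some $v\le e(c)$. For given $c,u,v$, the second event has measure $N^{-st_{e(c)}}\delta_{uv}\le N^{-st_u}$. Together with (3.2), this shows that within the slab
$$
|\{f\ne f_U\}|\le CN^{-st_{U+1}},\qquad U<m. \tag{3.6}
$$

We next build a BSP of the slab on whose leaves $f_U$ is constant. To *read* an index $u\ge1$ means to cut the current box, in binary search order, at the $O(q_u)$ values of $x_u$ where the pointer of $u$ changes. The index $0$ needs no reading, and no index is read twice along a branch. Perform the following round for $v=U,U-1,\dots,0$.

1. Read $v$. The indices $v+1,\dots,U$ have already been read, so we know whether one of them covers $v$. If so, go to the next round.
2. Otherwise follow the pointers from $v$, reading each index encountered. If a positive index without a pointer is reached, go to the next round.
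3. If $0$ is reached, we have found a chain $c$ with end $v$. If $c$ is admissible, cut the box at the jumps of $\chi(N^{t_v}y_v)$, in binary search order. In either case, stop.

If no round stops, then $f_U=0$ on the box. Thus $f_U$ is constant on every leaf, and the depth is $O(\log N)$.

Suppose that the procedure stops at $v$ with the chain $c$. Then every index $u\le v$ that was read belongs to $c$. For if such an index had been read in an earlier round, it would have been reached by pointers from an index greater than $v$, and $v$ would be covered.

Group the leaves according to the indices read and the pointers found. There are $O(1)$ groups. By (3.3), a group that stops at $v$ with an admissible chain has at most
$$
C\Big(\prod_{v<u\le U}q_u\Big)N^{A\eta t_v}N^{t_v}\le CN^{(1+A\eta)t_U} \tag{3.7}
$$
leaves. Any other group has at most $Cq_1\cdots q_U\le CN^{t_U}$ leaves.

Given $n\ge2$, separate the $O(\log n)$ slabs with $N^{1+A\eta}\le n$. On each use $f_U$, with the largest $U\le m$ for which $N^{(1+A\eta)t_U}\le n$. Use zero on the other slabs, whose total measure is $O(n^{-s/(1+A\eta)})$. By (3.6) and (3.7), this gives an axis-parallel BSP with $O(n\log n)$ leaves and depth $O(\log n)$, and an approximant that differs from $f$ on a set of measure
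$$
O\big(n^{-s/(1+A\eta)}\log n\big).
$$
Apply Lemma 2.3 with $\mathcal T_0$ trivial and $\delta=n^{-s-2}$, and use zero on the exceptional leaves. We obtain the same error bound on a balanced tree with $O(n(\log n)^{2d+1})$ leaves. Since $s/(1+A\eta)>p\gamma$, assertion (a) follows. ∎

Part (b) requires two lemmas. The first handles cells of arbitrary orientation. The *width* of a convex set in a coordinate is the length of its projection on that axis.

**LEMMA 3.2.** *Let $K\subset\mathbb R^l$ be a bounded convex set of positive measure, with width $w$ in the coordinate $z_1$, and let $q>0$.*

(a) *If $qw\ge2$ and $J\subset(0,1)$ is an interval, then the fractional part of $qz_1$ lies in $J$ on a subset of $K$ of measure at least $2^{-l-1}|J||K|$.*

(b) *If $qw\ge4r$ and $Q\in\Pi_{r-1}$, then $|\chi(qz_1)-Q(z)|\ge1/2$ on a subset of $K$ of measure at least $2^{-l-2}|K|$.*

*Proof.* We may assume that $K$ is closed. Choose $z',z''\in K$ with $z_1''-z_1'=w$, and put $K':=(K+z')/2$. Then $|K'|=2^{-l}|K|$, and
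$$
K'+t(z''-z')\subset K,\qquad 0\le t\le1/2 .
$$
Suppose that a measurable set occupies at least a fraction $\phi$ of every translate of the segment $[0,(z''-z')/2]$. Averaging over $t$ and using Fubini's theorem, we see that it meets $K$ in measure at least $\phi|K'|$.

Along such a segment, $qz_1$ runs through an interval of length $L:=qw/2$, which contains $\lfloor L\rfloor$ disjoint unit intervals. In (a) we have $\lfloor L\rfloor\ge L/2$, so we may take $\phi=|J|/2$.

In (b), $Q-1/2$ changes sign at most $r-1$ times along the segment. Hence it does not change sign on at least $L-r\ge L/2$ of the unit intervals. On half of each of these, $|\chi-Q|\ge1/2$. So we may take $\phi=1/4$. ∎

The constant $\kappa_k$ enters through the second lemma. The quantity $V_h$ in its proof is modeled on the potential in [8].

**LEMMA 3.3.** *Let $1=\xi_0<\xi_1<\dots<\xi_H$, and give each term one of $k$ colors. Let $L_{i,h}$ be the last of $\xi_0,\dots,\xi_h$ with color $i$, or $0$ if there is none. Put*
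$$
b_h:=1+a\sum_{i=1}^kL_{i,h}-\sum_{j=0}^h\xi_j. \tag{3.8}
$$
*If $\xi_h\le b_h$ for $h\le H$, and $\xi_{h+1}\le(1+\eta)b_h$ for $h<H$, then $b_H<t_m$.*

*Proof.* We have $b_h\le4k\xi_h$, and therefore $b_H\le(8k)^{H+1}$. To bound $H$, set
$$
V_h:=\frac1{b_h}\prod_{i=1}^k\max(L_{i,h},1)^{1/k}.
$$
Then $V_0=1/a\ge1/4$, and $V_h\le\xi_h/b_h\le1$.

Let $h\ge1$ and let $i$ be the color of $\xi_h$. Put $\phi:=\xi_h/b_{h-1}$ and $z:=L_{i,h-1}/\xi_h$. Then $1/(4k)\le\phi\le1+\eta$, $0\le z<1$, and
$$
b_h/b_{h-1}=1-\phi+\phi a(1-z).
$$
If the color $i$ is new, which happens for at most $k-1$ values of $h\ge1$, this gives $V_h\ge V_{h-1}/7$. Otherwise we use the identity $\max_{0\le z\le1}z^{1/k}(1-z)=1/\kappa_k$ to obtain
$$
\frac{V_{h-1}}{V_h}=(1-\phi)z^{1/k}+\phi a\,z^{1/k}(1-z)
\le\max(1-\phi,0)+\phi(1-2\eta)\le1-\frac{\eta}{2k}.
$$
Consequently $1\ge V_H\ge7^{-k}e^{(H-k+1)\eta/(2k)}$, so that $H+1\le5k^2/\eta$. By the choice of $m$,
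$$
\log b_H\le5k^2\eta^{-1}\log(8k)<m\eta/2\le\log t_m. \qquad ∎
$$

A *convex partition* is a finite family of disjoint open convex subsets of the cube that cover it up to a null set. The core of the lower bound uses only convexity and nestedness.

**PROPOSITION 3.4.** *Let $f$ be given by (3.5). There is no sequence $\nu\to\infty$ along which one can choose convex partitions $\mathcal A_0,\dots,\mathcal A_m$, piecewise polynomials $S_u$ on $\mathcal A_u$, and a coloring of $\{0,\dots,m\}$ with $k$ colors, such that for all $u$:*

(i) *$\mathcal A_u$ refines $\mathcal A_v$ whenever $v<u$ has the same color as $u$;*

(ii) *$\#\mathcal A_u=O(N^{\kappa t_u})$;*

(iii) *$|\{|f-S_u|\ge1/2\}|=o(N^{-st_u})$.*

*Proof.* Assume that such a sequence exists. We make a bounded number of choices below, each from a finite set independent of $\nu$. By passing to subsequences we may assume that these choices, beginning with the coloring, do not depend on $\nu$.

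*Step 1: most pieces are thin.* Let $c$ be an admissible chain with end $u$. A *$c$-piece* is a nonempty set
$$
W=\Omega\cap\big(B\times(0,1)^{m+1}\big),
$$
where $\Omega\in\mathcal A_u$ and $B$ is an open box of $R_c$. The $c$-pieces are convex and disjoint. By (ii) and (3.3), there are at most $CN^{at_u}$ of them.

Call a $c$-piece *thin* if its $y_u$-width is less than $4rN^{-t_u}$. By Lemma 3.2(b), $S_u$ differs from $\chi(N^{t_u}y_u)$ by at least $1/2$ on a fixed fraction of every $c$-piece that is not thin. By (3.2), (3.4), (3.5), and (iii), such pieces have total measure $o(|R_c|)$.

*Step 2: choice of a section.* Let $J(c)$ be the set of members of $c$ that have the color of $e(c)$, and put
$$
\mu(c):=at_{e(c)}-\sum_{u\in J(c)}t_u .
$$
Call a $c$-piece *very thin* if its $y_u$-width is less than $4rN^{-t_u}$ for every $u\in J(c)$. Its projection on the $y$-space then has measure at most $C\prod_{u\in J(c)}N^{-t_u}$.

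Write $W^y:=\{x:(x,y)\in W\}$. The number of very thin $c$-pieces with $W^y\ne\emptyset$ has mean at most $CN^{\mu(c)}$ over $y$. By Step 1, the measure of the part of $R_c$ lying in no section $W^y$ of a thin $c$-piece has mean $o(|R_c|)$. There are at most $2^m$ chains. Markov's inequality therefore gives, for each $\nu$, one $y$ such that for all admissible $c$,
$$
\#\{W:\ W\text{ is a very thin $c$-piece},\ W^y\ne\emptyset\}\le CN^{\mu(c)}, \tag{3.9}
$$
$$
\sum_{W\text{ a thin $c$-piece}}|W^y|=(1-o(1))|R_c|. \tag{3.10}
$$
We fix this $y$.

*Step 3: construction of a chain.* We construct inductively an admissible chain $c=(u_0,\dots,u_h)$, with initial segments $c_j=(u_0,\dots,u_j)$, and a family $\mathcal K$ of disjoint nonempty open convex sets in the $x$-space, such that:

1. The members of $\mathcal K$ have total measure at least $|R_c|/C$.
2. Each $K\in\mathcal K$ equals $W_0^y\cap\dots\cap W_h^y$, where $W_j$ is a thin $c_j$-piece.
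3. Each $K\in\mathcal K$ has $x_u$-width less than $2/q_u$ for all $u<u_h$ with $u\notin c$.

For $h=0$, take $c=(0)$ and the nonempty sections of the thin $c$-pieces. Property 1 is then (3.10).

Given $c$ and $\mathcal K$, put $\xi_j:=t_{u_j}$, give $\xi_j$ the color of $u_j$, and define $b_h$ by (3.8). We first count the members of $\mathcal K$. In property 2, suppose that $j<l$ and that $u_j$ and $u_l$ have the same color. Then $W_l\subset W_j$, because the two pieces meet, the partitions are nested by (i), and every box of $R_{c_l}$ lies in a box of $R_{c_j}$. Thus $K$ is determined by the last piece of each color, and these last pieces are very thin. Multiplying the corresponding bounds (3.9), we get
$$
\#\mathcal K\le CN^{b_h-1}. \tag{3.11}
$$

For $K\in\mathcal K$, let $v(K)$ be the least $u$ with $u_h<u\le m$ for which $K$ has $x_u$-width at least $2/q_u$. Put $v(K):=m+1$ if there is none. For some $v$, the subfamily $\mathcal K':=\{K:v(K)=v\}$ has total measure at least $|R_c|/C$.

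Each $K\in\mathcal K'$ lies in one box of $R_c$, of measure $|R_c|/(q_{u_1}\cdots q_{u_h})$. In each direction $x_u$ with $u<v$ and $u\notin c$, the box has side $1$ and $K$ has width less than $2/q_u$. Hence
$$
|K|\le\frac{C|R_c|}{q_1\cdots q_{v-1}}\le C|R_c|N^{1-t_{v-1}} .
$$
Summing over $\mathcal K'$ and using (3.11) gives $1\le CN^{b_h-t_{v-1}}$. The exponent does not depend on $\nu$, and so
$$
\xi_h\le t_{v-1}\le b_h. \tag{3.12}
$$

If $v=m+1$, we stop. Otherwise we append $u_{h+1}:=v$ to $c$ and call the new chain $c'$. By (3.12),
$$
\xi_{h+1}:=t_v\le(1+\eta)b_h. \tag{3.13}
$$
Since $b_h\ge1$, formula (3.8) gives $\xi_0+\dots+\xi_h\le4k\xi_h$. Thus $\xi_0+\dots+\xi_{h+1}\le A\xi_{h+1}$, and $c'$ is admissible.

Every $K\in\mathcal K'$ has $x_v$-width at least $2/q_v$. By Lemma 3.2(a),
$$
|K\cap R_{c'}|\ge\delta_{vu_h}|K|/C,\qquad\text{while}\qquad |R_{c'}|=\delta_{vu_h}|R_c| .
$$
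So $\mathcal K'$ covers a fixed positive fraction of $R_{c'}$. Take as the new family all nonempty sets $K\cap W^y$, where $K\in\mathcal K'$ and $W$ is a thin $c'$-piece. It has property 1 by (3.10), property 2 by definition, and property 3 by the choice of $v$. This completes the inductive step.

The construction stops at some $h=H\le m$, and then $t_m\le b_H$ by (3.12). But (3.12) and (3.13) are the hypotheses of Lemma 3.3, which gives $b_H<t_m$. This is a contradiction. ∎

*Proof of Theorem 3.1*(b). Put $\beta:=\gamma/(\kappa_k-\varepsilon)$, and suppose that $\min_i\sigma_n(f,\mathcal P_i)=O(n^{-\beta})$. By (3.1), $p\beta\kappa>s$.

For $0\le u\le m$ let $n_u:=\lceil N^{\kappa t_u}/\log N\rceil$. Choose a color $i(u)$ and $\widetilde S_u\in\Sigma_{n_u}(\mathcal P_{i(u)})$ with
$$
\|f-\widetilde S_u\|_p^p\le Cn_u^{-p\beta}=o(N^{-st_u}).
$$
Apply Lemma 2.2 with $D=O(\log N)$ so large that $n_u\rho^D=o(N^{-st_u})$ for all $u$. By Chebyshev's inequality, the resulting functions $S_u$ satisfy (iii).

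Take the union of the resulting subtrees of $\mathcal P_{i(u)}$ over all $v\le u$ with $i(v)=i(u)$, and let $\mathcal A_u$ consist of the interiors of its leaves. Then $S_u$ is a piecewise polynomial on $\mathcal A_u$, condition (i) holds, and
$$
\#\mathcal A_u\le1+D\sum_{v\le u}n_v\le CN^{\kappa t_u}.
$$
This contradicts Proposition 3.4. ∎

## 4. Consequences and discussion.

We recall the smoothness spaces of [5]. Let $\alpha>0$ and $1/\tau=\alpha+1/p$. Let $\omega_r(g,\Omega)_\tau$ be the $r$th modulus of smoothness of $g$ in $L_\tau(\Omega)$, with step $\operatorname{diam}\Omega$. Put
$$
|g|_{\mathcal B^\alpha(\mathcal P)}:=\Big(\sum_{\Omega\in\mathcal P}\big(|\Omega|^{-\alpha}\omega_r(g,\Omega)_\tau\big)^\tau\Big)^{1/\tau},\qquad
(g)_{\mathcal{GB}^\alpha}:=\inf_{\mathcal P\in\mathrm{BSP}(\rho)}|g|_{\mathcal B^\alpha(\mathcal P)} .
$$
The geometric B-space $\mathcal{GB}^\alpha$ consists of the $g\in L_p$ for which the latter quantity is finite. With
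$$
K(f,t):=\inf_g\big\{\|f-g\|_p+t\,(g)_{\mathcal{GB}^\alpha}\big\},
$$
the space $(L_p,\mathcal{GB}^\alpha)_{\theta,q}$ is defined by the condition $\{2^{j\theta}K(f,2^{-j})\}_{j\ge0}\in\ell_q$.

We use the Jackson and Bernstein estimates on a fixed $\mathcal P\in\mathrm{BSP}(\rho)$. For $g\in L_p$ and $S\in\Sigma_n(\mathcal P)$, with constants independent of $\mathcal P$,
$$
\sigma_n(g,\mathcal P)\le Cn^{-\alpha}|g|_{\mathcal B^\alpha(\mathcal P)},\qquad
|S|_{\mathcal B^\alpha(\mathcal P)}\le Cn^\alpha\|S\|_p. \tag{4.1}
$$
The second is [5, Theorem 3.7]. The first is the fixed-partition form of [5, Theorem 3.6], and follows from [5, (3.19)] with $\mu=\tau$ and [7, Theorem 3.4]. (The expansion used there converges to $g$ in $L_\tau$ whenever $|g|_{\mathcal B^\alpha(\mathcal P)}<\infty$.)

**THEOREM 4.1.** *For all $d\ge1$, $\alpha>0$, $0<\theta<1$, and $0<q\le\infty$,*
$$
L_\infty\cap(L_p,\mathcal{GB}^\alpha)_{\theta,q}\subset\mathcal{GB}^\beta,\qquad 0<\beta<\theta\alpha/4. \tag{4.2}
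$$
*The constant $1/4$ cannot be increased. Given $c_0>1/4$ and any $p,q,r,\rho$, there are $d$, $\alpha$, and $\theta$ for which the inclusion fails with $\beta=c_0\theta\alpha$.*

*Proof.* Let $f$ belong to the left-hand side of (4.2). The Jackson estimate gives
$$
\sigma_n(f)\le CK(f,n^{-\alpha})=O(n^{-\theta\alpha}).
$$
Take $\beta<\beta'<\theta\alpha/4$. By Theorem 2.1 there are a partition $\mathcal P$ and $S_j\in\Sigma_{2^j}(\mathcal P)$ with $\|f-S_j\|_p\le C2^{-j\beta'}$. The Bernstein estimate gives
$$
|S_{j+1}-S_j|_{\mathcal B^\beta(\mathcal P)}\le C2^{-j(\beta'-\beta)} .
$$
Summing the telescoping series, we get $|f|_{\mathcal B^\beta(\mathcal P)}<\infty$.

For the second assertion, choose $0<\varepsilon<1$ with $c_0(4-\varepsilon)>1$. Take $f$ from Theorem 3.1 with $k=\gamma=1$, and let $S_n$ be its approximants from part (a). Complete the tree of $S_n$ by bisections. Fewer than $n$ cells contribute to the sum defining the B-seminorm of $S_n$, and each contributes $O(1)$. Hence $(S_n)_{\mathcal{GB}^\alpha}\le Cn^{\alpha+1/p}$, and for $0<t\le1$,
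$$
K(f,t)\le C\inf_{n\ge1}\big(n^{-1}+tn^{\alpha+1/p}\big)\le Ct^{1/(\alpha+1+1/p)} .
$$
Thus $f\in(L_p,\mathcal{GB}^\alpha)_{\theta,q}$ for $\theta:=1/(\alpha+2+1/p)$ and every $q$. If $\alpha$ is large, then $c_0\theta\alpha>1/(4-\varepsilon)$. By (4.1) and Theorem 3.1(b), $f\notin\mathcal{GB}^{c_0\theta\alpha}$. ∎

Theorem 3.3 of [5] identifies $(L_p,\mathcal{GB}^\alpha)_{\theta,q}$ with the functions approximated with exponent $\theta\alpha$ from one partition $\mathcal P_\tau(f)$. The last example, with $c_0=1$, shows that this identification does not hold in general, however that partition is selected. The near-minimizers of $K(f,t)$ come with partitions that depend on $t$. The Jackson estimate therefore controls $\sigma_n(f)$, but not the error on a fixed partition. For bounded functions, (4.2) gives the fraction of the exponent that survives uniformly in all the parameters.

Boundedness was used in Theorem 2.1 only to discard deep cells and to restore balance. It can be dropped if we count the cells of a partition and impose no balance condition. Let $e(f,\mathcal A)$ be the error of best piecewise polynomial approximation in $L_p$ on a convex partition $\mathcal A$.

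**THEOREM 4.2.** *Consider any one of the following classes: all convex partitions, all partitions into axis-parallel boxes, or the leaf partitions of all finite BSPs. Suppose that $f\in L_p([0,1]^d)$ has, for every $n$, a partition in the class with at most $n$ cells and error $O(n^{-\gamma})$. Then the class contains $k$ sequences $\{\mathcal A_i(n)\}_{n\ge1}$, each nested, with $\#\mathcal A_i(n)\le n$ and*
$$
\min_{1\le i\le k}e(f,\mathcal A_i(n))=O(n^{-\beta}) \tag{4.3}
$$
*for every $\beta<\gamma/\kappa_k$. For $d$ and $\varepsilon$ as in Theorem 3.1, the function of that theorem satisfies the hypothesis in all three classes, but no such sequences give (4.3) with $\beta=\gamma/(\kappa_k-\varepsilon)$.*

*Proof.* Each class is closed under common refinement, which at most multiplies the numbers of cells. Use this operation in step 2 of the algorithm of section 2. For each $n$ and $i$, let $\mathcal A_i(n)$ be the partition obtained at the last step $j\equiv i\pmod k$ with $M_j\le n$, or the trivial partition if there is none. The computation at the end of section 2 gives (4.3).

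The function of Theorem 3.1 satisfies the hypothesis by part (a). Suppose that (4.3) held for it with $\beta=\gamma/(\kappa_k-\varepsilon)$. Let $\mathcal A_u$ be the best of the partitions $\mathcal A_i(\lceil N^{\kappa t_u}\rceil)$, and color $u$ by its index $i$. Since $p\beta\kappa>s$, these partitions contradict Proposition 3.4. ∎

Averaging the trees, as in a regression forest, does not avoid the lower bound. If $f$ is a characteristic function and $0\le S_i\le1$, then for any convex weights $w_i$,
$$
\Big|f-\sum_{i=1}^kw_iS_i\Big|=\sum_{i=1}^kw_i|f-S_i| .
$$
Some weight is at least $1/k$, so the error of the average is at least $1/k$ times that of the best tree. Our argument does not cover unrestricted sums of approximants from different trees, in which cancellation can occur.

Finally, for a given dimension, Theorems 2.1 and 3.1 place the worst loss factor for bounded functions between $\kappa_k-C_kd^{-1/2}$ and $\kappa_k$. We do not determine its value for an individual $d$, and the lower bound is informative only when $d$ is large.
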